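# A short proof of convergence of the truncated bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated bundle method of Collado, Papp and Ruszczyński minimizes a real-valued convex function $f(x,y)$ over a closed convex set in finite dimension, with a proximal term in $y$ only. Assume that $x$ stays bounded on the feasible set whenever $y$ does. We give a short proof of their theorem that, if the method does not stop, the lower limit of the objective values at the trial points is the optimal value. The proof rests on one inequality for the master problem and on the continuity of $f$. It needs no subdifferential calculus, Lipschitz constants or bounds on subgradients, and it does not require an optimal solution to exist.

## 1 Introduction

Bundle methods stabilize the cutting plane method [2, 8] by adding a quadratic term to the master problem. In the duals of risk-averse stochastic programs, some of the variables already range over a compact set. Collado, Papp and Ruszczyński [3] therefore proposed to regularize only the remaining ones, and called the result the *truncated bundle method*. Their main convergence result is [3, Theorem 9]. A partially regularized method also appears in their multistage paper [4].

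For the fully regularized method, see [5, 9, 12] for convergence and [6, 7, 10] for rates. The usual analysis of null steps relies on strong convexity of the master problem, which truncation destroys. The proof in [3] treats null steps by a packing argument with Lipschitz and subgradient bounds. It treats descent steps through normal cones, a summability estimate and accumulation points of the centers.

In this article we derive both cases from a single inequality, in a few lines each. The ingredients are classical, and our contribution is the shorter route through them. The inequality is the three-point inequality of proximal methods [1], written for a seminorm; for its use with bundles see [10, Lemma 4.1]. The division into two cases follows [3], and our potential for descent steps is a rearrangement of the estimate behind [3, (73)] and [12, (7.64)]. For null steps we combine the familiar monotonicity of the master values (see [7]) with the accumulation point idea of [2, 8]. Subgradient bounds are replaced by a reflection, a standard device in proving continuity of convex functions.

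Section 3 contains the method and the complete proof. Section 4 gives some complements and a comparison with [3].

## 2 Basics

We write points of $\mathbb R^n\times\mathbb R^m$ as $u=(x,y)$ and consider the problem

$$
\operatorname*{minimize}_{u\in A}\ f(u). \tag{1}
$$

Throughout, $A$ is nonempty, closed and convex, and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex. Such a function is continuous and has a subgradient at every point [11, Corollary 10.1.1 and Theorem 23.4]. We set $f^*=\inf_A f$ and assume that $f$ is *$x$-bounded on $A$*:

**(B)** For every bounded $Y\subset\mathbb R^m$, the set $\{(x,y)\in A: y\in Y\}$ is bounded.

In [3], $x$-boundedness is worded with the set on which $f$ is finite in place of $A$. That condition implies (B), so our result covers it. For a real-valued $f$, however, it can hold only if $n=0$. Condition (B) is the same requirement for the restriction of $f$ to $A$, and it is the form that holds in the application in [3].

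Fix $\varrho>0$. For $u=(x,y)$ and $u'=(x',y')$ let

$$
d(u,u')=\frac{\varrho}{2}\|y-y'\|^2 .
$$

Note that $d(\cdot,a)-d(\cdot,b)$ is an affine function, and that it vanishes identically if $d(a,b)=0$.

## 3 The Truncated Bundle Method

### 3.1 The method

The method generates trial points $u^k=(x^k,y^k)$ and centers $c^k=(v^k,w^k)$. At iteration $k$ it solves the *master problem*

$$
\operatorname*{minimize}_{u\in A}\ f^k(u)+d(u,c^k),
\qquad
f^k(u)=\max_{j\in J_k}\big[f(u^j)+\langle g^j,u-u^j\rangle\big], \tag{2}
$$

where $g^j\in\partial f(u^j)$. Fix $\gamma\in(0,1)$ and $u^1\in A$.

**Step 0.** Let $k=1$, $J_0=\emptyset$ and $z^1=-\infty$.

**Step 1.** Evaluate $f(u^k)$ and $g^k$. Let $J_k=J_{k-1}\cup\{k\}$ if $f(u^k)>z^k$, and $J_k=J_{k-1}$ otherwise.

**Step 2.** If $k=1$ or

$$
f(u^k)\le(1-\gamma)f(c^{k-1})+\gamma z^k, \tag{3}
$$

let $c^k=u^k$ (*descent step*). Otherwise let $c^k=c^{k-1}$ (*null step*).

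**Step 3.** Let $u^{k+1}$ be any solution of (2), and let $z^{k+1}=f^k(u^{k+1})$.

**Step 4.** Stop if $z^{k+1}=f(c^k)$.

**Step 5.** After a descent step, indices may be deleted from $J_k$, provided that at least one remains.

**Step 6.** Return to Step 1 with $k+1$ in place of $k$.

In [3], Step 5 deletes only cuts with zero Lagrange multipliers. The multipliers sum to one, so that rule is a special case of ours.

We always mean by $f^k$ the model used in Step 3. We denote the optimal value of (2) by $\eta^k$, so that $z^{k+1}\le\eta^k$. Only two properties of the models will be used:

**(M1)** $f^k$ is convex and $f^k\le f$.

**(M2)** If step $k$ is null, then $f^{k+1}\ge f^k$ and $f^{k+1}(u^{k+1})=f(u^{k+1})$.

Property (M2) holds because nothing is deleted after a null step, and Step 1 adds the cut at $u^{k+1}$ unless the model is already exact there.

### 3.2 Convergence

We begin with the inequality on which both cases depend.

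**Lemma 1.** *For every $k$ and every $u\in A$,*

$$
\eta^k+d(u,u^{k+1})\le f(u)+d(u,c^k). \tag{4}
$$

*In particular, (4) holds with $z^{k+1}$ in place of $\eta^k$.*

*Proof.* The function $G=f^k+d(\cdot,c^k)-d(\cdot,u^{k+1})$ is convex, and $G(u^{k+1})=\eta^k$. For $\theta\in(0,1)$ let $u_\theta=(1-\theta)u^{k+1}+\theta u\in A$. The definition of $\eta^k$ and convexity give

$$
\eta^k-\theta^2d(u,u^{k+1})\le G(u_\theta)\le(1-\theta)\eta^k+\theta G(u).
$$

Subtract $(1-\theta)\eta^k$, divide by $\theta$ and let $\theta\downarrow0$. We get $\eta^k\le G(u)$, and (4) follows from $f^k\le f$. □

Next we consider a center that never moves again.

**Lemma 2.** *Suppose that the method does not stop and that all steps $k\ge t$ are null, with center $c$. Then $c$ is optimal and $f(u^k)\to f^*$.*

*Proof.* By (M2), $\eta^k\ge\eta^t$ for $k\ge t$. Thus (4) with $u=c$ gives $d(c,u^{k+1})\le f(c)-\eta^t$, and $\{u^k\}$ is bounded by (B). Consider any convergent subsequence, with limit $\bar u\in A$.

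Let $t<i<j$. By (M1) and (M2), the convex minorant $f^{j-1}$ agrees with $f$ at $u^i$, which is the midpoint of $u^j$ and $2u^i-u^j$. Hence

$$
2f(u^i)-f(2u^i-u^j)\le f^{j-1}(u^j)=z^j\le f(u^j).
$$

Taking for $i$ and $j$ consecutive indices of the subsequence, we see by continuity that $z^j\to f(\bar u)$ along it. The failed test (3) and inequality (4) therefore give, in the limit,

$$
f(c)\le f(\bar u),\qquad f(\bar u)+d(u,\bar u)\le f(u)+d(u,c)\quad\text{for all }u\in A. \tag{5}
$$

The choice $u=c$ forces $f(\bar u)=f(c)$ and $d(c,\bar u)=0$. The two $d$-terms in (5) then cancel, so $f(c)=f(\bar u)=f^*$. This holds for every accumulation point of the bounded sequence $\{u^k\}$, and so $f(u^k)\to f^*$. □

The remaining case is a telescoping argument.

**Lemma 3.** *If there are infinitely many descent steps, then $\liminf_{k\to\infty} f(c^k)=f^*$.*

*Proof.* Fix $u\in A$ and let

$$
V_k=(1-\gamma)\big[f(c^k)-f(u)\big]+\gamma\,d(u,c^k).
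$$

A null step leaves $V_k$ unchanged. At a descent step $k>1$ we have $c^k=u^k$, and (4) gives $z^k\le f(u)+d(u,c^{k-1})-d(u,c^k)$. Substituting this into (3) yields

$$
V_k\le V_{k-1}-\gamma\big[f(c^k)-f(u)\big]. \tag{6}
$$

If $\liminf f(c^k)>f(u)$, then $V_k$ is eventually nonnegative, while (6) drives it to $-\infty$. Hence $\liminf f(c^k)\le f(u)$ for every $u\in A$. □

The two lemmas give the main theorem.

**Theorem 4.** *Let $A\subseteq\mathbb R^n\times\mathbb R^m$ be nonempty, closed and convex, let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be convex, and assume (B). If the truncated bundle method does not stop, then*

$$
\liminf_{k\to\infty}f(x^k,y^k)=f^*.
$$

*The infimum $f^*$ need not be attained or finite.*

*Proof.* If there are finitely many descent steps, apply Lemma 2. Otherwise the successive centers form a subsequence of the trial points, and Lemma 3 gives $\liminf f(u^k)\le f^*$. The reverse inequality holds because $u^k\in A$. □

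When (1) has an optimal solution, this is Theorem 9 of [3].

## 4 Complements

The statements of this section keep the assumptions of Section 2. They are not used in the proof of Theorem 4.

### 4.1 Solvability and termination

The master problem always has a solution. Indeed, by (B) there is an $R$ such that $\|u-c^k\|\le R$ for all $u\in A$ with $\|y-w^k\|\le1$. By convexity of $A$,

$$
\|u-c^k\|\le R\max\{1,\|y-w^k\|\}\quad\text{for all }u\in A.
$$

On $A$, each cut thus decreases at most linearly in $\|y-w^k\|$, and the continuous objective of (2) is coercive.

If the method stops, then $c^k$ is optimal. In that case (4) gives $f(c^k)+d(u,u^{k+1})\le f(u)+d(u,c^k)$ for all $u\in A$. The choice $u=c^k$ shows that $d(c^k,u^{k+1})=0$, and the $d$-terms cancel.

### 4.2 The centers

The additional conclusions of [3, Lemma 8] also follow quickly.

**Corollary 5.** *Under the assumptions of Theorem 4, $f(c^k)$ is nonincreasing and tends to $f^*$. If (1) has an optimal solution, then $\{w^k\}$ converges to the $y$-component of an optimal solution.*

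*Proof.* Inequality (4) with $u=c^k$ gives $z^{k+1}\le f(c^k)$, so $f(c^k)$ is nonincreasing by (3). Its limit is $f^*$ by Lemmas 2 and 3.

For any optimal $u$, the sequence $V_k$ is nonnegative and, by (6), nonincreasing. Hence $\{w^k\}$ is bounded, and by (B) the centers have an accumulation point $\bar c$, which is optimal. For $u=\bar c$, the sequence $V_k$ tends to zero along a subsequence, and therefore along the whole sequence. Thus $d(\bar c,c^k)\to0$. □

### 4.3 Comparison with the original proof

Our detailed comparison is with the report [3] only. Lemma 1 replaces its use of the subdifferential sum rule and normal cones. The midpoint inequality in Lemma 2 replaces the Lipschitz constant, the subgradient bound and the packing argument. Lemma 3 needs neither (B) nor boundedness or accumulation points of the centers.

Lemma 2 also supplies two steps that are asserted without proof in [3, Lemma 7]. One is the boundedness of the trial points. The other is the inequality $z^k\le f^*$, which holds for the unregularized cutting plane method but does not follow from the construction of (2). For example, $n=0$, $A=\mathbb R$, $f(y)=|y|$, $\varrho=1$ and $u^1=2$ give $z^2=1>f^*$. During an infinite run of null steps the inequality is true, because $z^k\le f(c)$ and Lemma 2 shows that $c$ is optimal.

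## 5 Conclusions

For a real-valued convex objective that is $x$-bounded on a closed convex feasible set, convergence of the truncated bundle method follows from inequality (4). One telescopes it along descent steps and passes to the limit in it along null steps. The proof of Theorem 4 uses only properties (M1) and (M2) of the models, so it applies to any real-valued convex models with these properties for which the master problems have solutions.
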